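# OPTIMAL APPROXIMATION OF INFORMATION CONSTRAINTS IN N-STAGE CONVEX PROGRAMS DRIVEN BY BROWNIAN MOTION

Claude

*Autonomous unpublished manuscript*

Tobias [1] proposed to solve an $N$-stage stochastic program by keeping finitely many moments of its operator constraints, with the Haar functions as a suggested test system. He proved that the values converge. We determine how fast they can converge when the noise is a whole trajectory and the decision dates are arbitrary.

Our programs have $d$ decision variables in all and a deterministic compact convex feasible set. The cost is convex, normalized as in (2) below, and Lipschitz in a mean-square norm of the noise path. The noise is a Brownian motion ($H=1/2$) or a Riemann–Liouville fractional Brownian motion ($H<1/2$) of fixed dimension. For large $n$ and $(\log n)^2\le d\le n^c$, the least worst-case error attainable with $n$ test functions fixed in advance has the exact order
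$$\frac{\sqrt{\log d}}{(\log n)^{H+1/2}}.$$
One explicit ordering of the Fourier–Hermite functions attains it. The Haar functions, and all step functions on $n$ cells, cannot guarantee better than $(\log n)^{-H}$. We also give upper bounds for random right-hand sides (given a square-integrable multiplier), for diffusion noise and for optimal stopping in continuous time.

**1.** Let $W=(W^1,\dots,W^m)$ be a standard Brownian motion on $[0,1]$. Let $F_t$ be its completed filtration, $F=F_1$ and $E_t=E(\cdot\,|F_t)$. Fix $0<H\le 1/2$ and let $X$ be the continuous process
$$X_t=\int_0^t(t-s)^{H-1/2}\,dW_s .$$
The positive constants $c,C,n_0$ depend only on $m$ and $H$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Functions on $[0,1]$ are extended by zero to the line, $\hat g$ is the unitary Fourier transform, and $W^i(g)=\int g\,dW^i$.

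Put $e_1=1$ and $e_j(t)=\sqrt2\cos\pi(j-1)t$ for $j\ge2$. Let $h_0,h_1,\dots$ be the normalized Hermite polynomials. For finitely supported multi-indices $\nu$, the functions
$$\psi_\nu=\prod_{i,j}h_{\nu_{ij}}\big(W^i(e_j)\big)$$
form an orthonormal basis of $L^2(F)$ [3]. For $r=1,2,\dots$ define
$$\Psi_r=\operatorname{span}\Big\{\psi_\nu:\ \sum_{i,j}\nu_{ij}\log(1+j^2/r^2)\le r\Big\}.$$
These spaces increase with $r$, and
$$\dim\Psi_r\le e^r\sum_\nu\prod_{i,j}\Big(1+\frac{j^2}{r^2}\Big)^{-\nu_{ij}}=e^r\prod_j\Big(1+\frac{r^2}{j^2}\Big)^m=e^r\Big(\frac{\sinh\pi r}{\pi r}\Big)^m\le e^{(1+\pi m)r}.$$
Enumerate the $\psi_\nu$ in the order in which they enter $\Psi_1,\Psi_2,\dots$, and let $\Phi_n$ be the span of the first $n$. Then
$$\Phi_n\supseteq\Psi_r\quad\text{for}\quad r=\lfloor \log n/(1+\pi m)\rfloor\ge1. \tag{1}$$

**2.** A program of the class $\mathcal P_d$ is given by the following data:

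- dates $0\le t_1\le\dots\le t_N\le1$;
- a nonempty compact convex set $K$ of vectors $x=(x_1,\dots,x_N)$, where $x_k\in R^{d_k}$, $d_k\geq 1$ and $\sum d_k\le d$;
- a cost $f(x,w)$, defined for $x\in K$ and continuous paths $w$, which is continuous and convex in $x$.

We require, for some probability measure $\mu$ on $[0,1]$ that may depend on the program,
$$|f(x,0)|\le1,\qquad |f(x,w)-f(x,w')|\le\|w-w'\|_\mu=\Big(\int|w-w'|^2d\mu\Big)^{1/2}. \tag{2}$$
For example, a sum of stage costs $f_k(x,w_{t_k})$ satisfies the second condition if their Lipschitz constants in $w_{t_k}$ add up to at most 1.

Write $x^k=(x_1,\dots,x_k)$. The problem (P), in $F$-measurable random vectors $x$, is
$$Ef(x,X)\to\min,\qquad x\in K\ \text{a.s.},$$
$$x^k-E_{t_k}x^k=0,\quad k=1,\dots,N. \tag{3}$$
For a subspace $\Phi\subset L^1(F)$ of dimension $n$, the problem $(P_\Phi)$ is obtained by replacing (3) with
$$E\big[(x^k-E_{t_k}x^k)\varphi\big]=0,\quad \varphi\in\Phi,\quad k=1,\dots,N. \tag{4}$$
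This amounts to at most $d^2n$ scalar constraints. Denote the two values by $\alpha\ge\alpha_\Phi$, and put
$$\Delta(\Phi,d)=\sup_{\mathcal P_d}\,(\alpha-\alpha_\Phi).$$

**Theorem.** *Let $n\ge n_0$.*

*(a) If $1\le d\le n^c$, then*
$$\Delta(\Phi_n,d)\le C\,\frac{\sqrt{\log(d\log n)}}{(\log n)^{H+1/2}}.$$

*(b) If $(\log n)^2\le d\le n$, then every $\Phi\subset L^1(F)$ of dimension at most $n$ satisfies*
$$\Delta(\Phi,d)\ge c\,\frac{\sqrt{\log d}}{(\log n)^{H+1/2}}.$$

*(c) There is a program in $\mathcal P_d$, $d=\lceil\log 2n\rceil$, for which $\alpha-\alpha_\Phi\ge c(\log n)^{-H}$ whenever the functions of $\Phi$ are constant on the cells of a partition into at most $n$ events.*

The bounds (a) and (b) have the same order in their common range. As an illustration, take $H=1/2$ and $d$ of order $\varepsilon^{-3}$. To guarantee accuracy $\varepsilon$, the best system needs $\log n$ of order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. The Haar system needs $\log n\ge c\varepsilon^{-2}$. Part (b) concerns systems chosen before the program, whereas (c) holds even for a partition fitted to the program.

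Part (a) is proved in Sections 3 and 4, and parts (b) and (c) in Section 5.

Remark 1. The passage from (3) to (4) is that of [1], where the device is attributed to Levin [2]. It reappears in dual decision rules [4] and in information relaxations with parametrized penalties [5, 6]. We know of no earlier determination of its optimal rate for trajectory-valued noise.

Remark 2. The order $(\log n)^{-H}$ in (c) is the known error of replacing such a process by $n$ trajectories [7]. Logarithmic rates for the Hermite approximation of a single Lipschitz map are studied in [8]. They do not give (a), because (2) does not make the optimal decisions or the multipliers Lipschitz.

**3.** We need an averaging operator that respects the order of time, nearly annihilates the complement of $\Psi_r$, and changes the data very little.

**Proposition 1.** *Let $r\ge1$ and $0<\beta<1$. On an extension of the probability space there is a Brownian motion $\tilde W$ such that the operator $Th=E[h(\tilde W)\,|\,W]$ on $L^2(F)$ has the following properties:*

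*(i) if $h$ is $F_t$-measurable, then so is $Th$;*

*(ii) if $h\perp\Psi_r$, then $\|Th\|\le e^{-\beta r/2}\|h\|$;*

*(iii) the process $\tilde X$ built from $\tilde W$ satisfies $\|X_t-\tilde X_t\|\le C\sqrt\beta\,r^{-H}$ for all $t$.*

Proof. Let $\tau$ have the gamma distribution with shape $\beta$ and rate $r$, so that
$$\kappa(\theta)=Ee^{i\theta\tau}=(1-i\theta/r)^{-\beta}.$$
Put $\rho=(1+r^{-2})^{-\beta/2}$ and define a contraction $Q$ of $L^2[0,1]$ by
$$(Qg)(s)=\rho\,Eg(s+\tau).$$
With an independent Brownian motion $W'$, set
$$\tilde W^i(g)=W^i(Qg)+W'^i\big((I-Q^*Q)^{1/2}g\big).$$
The variance of this variable is $\|g\|^2$, so $\tilde W$ is a Brownian motion. For $R^m$-valued $g$, with $Q$ acting on each component,
$$T\exp\big(W(g)-\|g\|^2/2\big)=\exp\big(W(Qg)-\|Qg\|^2/2\big).$$
Hence $T$ acts on the kernels of the $l$-th Wiener chaos as $Q^{\otimes l}$. Since $\tau\ge0$, the operator $Q$ preserves the functions supported in $[0,t]$. This gives (i).

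For (ii), let $g_j=\int ge_j$ and $a>0$. Then
$$\int\frac{|\hat g(\theta)|^2}{a+\theta^2}\,d\theta\le\sum_j\frac{g_j^2}{a+\pi^2(j-1)^2}. \tag{5}$$
Indeed, the two sides are the suprema of $2\int gu-\int(au^2+u'^2)$ over the Sobolev spaces $H^1(R)$ and $H^1(0,1)$ respectively. Restricting $u$ to $[0,1]$ can only increase this expression.

Now use the formula
$$y^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{s^{-\beta}}{s+y}\,ds$$
and apply (5) with $a=r^2(1+s)$. Since $1+\pi^2(j-1)^2\ge j^2$, we obtain
$$\|Qg\|^2\le\rho^2\int\frac{|\hat g(\theta)|^2\,d\theta}{(1+\theta^2/r^2)^{\beta}}\le\rho^2\sum_j\frac{g_j^2}{(1+\pi^2(j-1)^2/r^2)^{\beta}}\le\sum_j\frac{g_j^2}{(1+j^2/r^2)^{\beta}}.$$
Therefore $Q=Q_0\Lambda$, where $Q_0$ is a contraction and $\Lambda e_j=(1+j^2/r^2)^{-\beta/2}e_j$. The tensor powers of $Q_0$ are contractions. Those of $\Lambda$ multiply the kernel of $\psi_\nu$ by $\prod(1+j^2/r^2)^{-\beta\nu_{ij}/2}$, which is less than $e^{-\beta r/2}$ when $\psi_\nu\notin\Psi_r$. This gives (ii).

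For (iii), let $g(s)=(t-s)^{H-1/2}$ on $[0,t)$ and $g=0$ elsewhere. As $g$ is nondecreasing on $[0,t)$,
$$\|g\|^2-\int g(s)g(s+u)\,ds\le\int_{(t-u)^+}^tg^2\le\frac{u^{2H}}{2H},\qquad u\ge0.$$
Consequently
$$\|X_t-\tilde X_t\|^2=2m\Big(\|g\|^2-\int g\,Qg\Big)\le\frac mH\big(1-\rho+E\tau^{2H}\big).$$
Here $1-\rho\le\beta r^{-2}$ and
$$E\tau^{2H}=\frac{\beta\,\Gamma(\beta+2H)}{\Gamma(\beta+1)}\,r^{-2H}\le C\beta r^{-2H}.\qquad\square$$

Remark 3. The operator $T$ is the second quantization of $Q$ [9]. Property (i) makes the coupling causal, and the transfer of decisions along such couplings is familiar from [10, 11]. Deriving polynomial approximation from stability under noise is a standard idea of learning theory [12]. The usual noise operator, $Q=\rho I$, damps only high degrees and leaves infinitely many test functions. The gamma delay also damps high frequencies, and does so without looking ahead.

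**4.** We first normalize $K$. List the scalar coordinates in the order of the stages, and delete each one that is, on $K$, an affine function of the preceding ones. Unless $K$ is a point, which is a trivial case, the resulting set has an interior.

By John's theorem [13], this set contains an ellipsoid and lies in the $d$-fold dilation of that ellipsoid about its center. Every ellipsoid is the image of the unit ball $B$ under a lower triangular affine map, by the Cholesky factorization. After this change of variables,
$$B\subseteq K\subseteq dB. \tag{6}$$
The old and the new $x^k$ are affine functions of each other. Thus (2), (3) and (4) are preserved.

Assume from now on that $r\ge2$ and $4\log(dr)<r$. Apply Proposition 1 with $\beta=4\log(dr)/r$, so that $e^{-\beta r/2}=(dr)^{-2}$, and put
$$\varepsilon_r=\sqrt{\log(dr)}\;r^{-H-1/2}.$$
Note that $1/r\le C\varepsilon_r$. Let $\Pi$ be the orthogonal projection on $\Psi_r$, applied to vectors componentwise.

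**Proposition 2.** *Let (6) hold. Let $x$ be any $F$-measurable vector with values in $K$, and put $u=(x_k-E_{t_k}x_k)_{k\le N}$. Then*
$$\alpha\le Ef(x,X)+C\varepsilon_r+Cr\|\Pi u\|.$$

Proof. The vector $y=Tx$ has values in $K$. Jensen's inequality, (2) and (iii) give
$$Ef(y,X)\le Ef\big(x(\tilde W),X\big)\le Ef\big(x(\tilde W),\tilde X\big)+C\varepsilon_r=Ef(x,X)+C\varepsilon_r. \tag{7}$$
By (i), the vector $z=T(x-u)$ satisfies (3). Since $\|u\|\le\|x\|\le d$, property (ii) gives
$$\|y-z\|=\|Tu\|\le\|\Pi u\|+r^{-2}. \tag{8}$$

Put $v=(1-1/r)z$ and define a decision $\bar x$ as follows. Take $\bar x_k=v_k$ as long as $v^k$ can be completed to a point of $K$. At the first $k$ where this fails, choose the point of least norm in $K$ that completes $v^{k-1}$, and follow it to the end. Then $\bar x$ is feasible for (P), and $\bar x=v$ whenever $v\in K$.

Let $G=1+\|X\|_\mu$, so that $|f(\cdot,X)|\le G$ and $\|G\|\le C$. On the event $|y-z|\le1/r$ we have $v=(1-1/r)y+b/r$ for some $b\in B\subseteq K$. On this event, therefore, $\bar x=v$ and $f(\bar x,X)\le f(y,X)+2G/r$.

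The complementary event has probability at most $r^2\|y-z\|^2$, and on it $f(\bar x,X)\le f(y,X)+2G$. By the Cauchy–Schwarz inequality,
$$\alpha\le Ef(\bar x,X)\le Ef(y,X)+C/r+Cr\|y-z\|.$$
It remains to use (7) and (8). $\square$

Take $r$ from (1). The condition $4\log(dr)<r$ holds for $n\ge n_0$ and $d\le n^c$. If $x$ is feasible for $(P_{\Phi_n})$, then $\Pi u=0$. This proves part (a) of the Theorem.

As in [1], a lower bound for $\alpha$ is found by maximizing a concave function of finitely many variables. In the coordinates (6), take vectors $a_{k\nu}$ of the same dimension as $x_k$, for $\psi_\nu\in\Psi_r$, and put
$$\mathcal F(a)=E\min_{x\in K}\Big[f(x,X)+\sum_{k,\nu}(a_{k\nu},x_k)\,(\psi_\nu-E_{t_k}\psi_\nu)\Big].$$
The conditional expectations here are explicit polynomials in the integrals $\int_0^{t_k}e_j\,dW^i$.

**Proposition 3.** *For every $a$ we have $\mathcal F(a)\le\alpha$, and*
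$$\max_{|a|\le Cr}\mathcal F(a)\ge\alpha-C\varepsilon_r.$$
*A random point $\bar a$ with $E\mathcal F(\bar a)\ge\alpha-C\varepsilon_r$ can be found from $d^3r^4\dim\Psi_r$ independent trajectories, with one deterministic minimization over $K$ for each.*

Proof. By measurable selection,
$$\mathcal F(a)=\min_x\Big[Ef(x,X)+\sum_{k,\nu}\big(a_{k\nu},E[u_k\psi_\nu]\big)\Big],$$
where $x$ runs over all $K$-valued random vectors. The sum vanishes under (3), so $\mathcal F\le\alpha$. Its maximum over $|a|\le Cr$ is $Cr\|\Pi u\|$. The set of admissible $x$ is convex and weakly compact in $L^2$. Hence the minimax theorem and Proposition 2 give the second assertion.

A pathwise minimizer $x$ provides the stochastic supergradient $\big(x_k(\psi_\nu-E_{t_k}\psi_\nu)\big)_{k,\nu}$, whose second moment is at most $d^3\dim\Psi_r$. On a ball of radius $R$, with second moments at most $V^2$, the averaged projected stochastic gradient method has expected error $O(RV/\sqrt M)$ after $M$ steps [14]. For the stated number of steps this is at most $C/r$. $\square$

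Remark 4. No conditional sampling is used. The recursive gradient methods of [15, 16] allow general noise but require a conditional simulator. Under their own assumptions, they cost $\exp(\mathrm{poly}(1/\varepsilon))$ per decision.

**5.** Both lower bounds already hold for linear costs and the single date $t_1=0$, where (3) says that $x$ is constant. Thus, in the common range of (a) and (b), additional stages do not increase the order of the optimal error.

**Proposition 4.** *Part (b) of the Theorem holds.*

Proof. Let $q=\lfloor\frac14\log_2d\rfloor$. Let $J$ be the least power of two with $qJ\ge C_1\log n$, where $C_1$ is a large absolute constant. Since $q\le\log n$, we have $J\ge C_1$ and $p=qJ\le2C_1\log n$. For $n\ge n_0$ we also have $q\ge1$ and $J2^q\le d$.

*Step 1: coordinates.* The integral operator on $L^2[0,1]$ with kernel $(t-s)^{H-1/2}1_{s<t}$ has singular values $s_j\ge cj^{-H-1/2}$ [17]. For $H=1/2$ they equal $1/(\pi(j-1/2))$. Let $\omega_j$ be its left singular functions. Define $U_j(w)$ as the standard normal distribution function evaluated at $s_j^{-1}\int w^1\omega_j\,dt$. The variables $U_j(X)$ are independent and uniform on $[0,1]$, and
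$$\sum_{j\le p}|U_j(w)-U_j(w')|^2\le Cp^{2H+1}\|w-w'\|^2.$$

Split $U_1,\dots,U_p$ into vectors $U^{(1)},\dots,U^{(q)}$ of length $J$. Let $\chi_1,\dots,\chi_J$ be the rows of a Hadamard matrix. For $\theta_1,\dots,\theta_q\in\{\pm1\}^J$, to be chosen in Step 4, put
$$v_{il}=\cos2\pi(\chi_i\circ\theta_l,U^{(l)}),\qquad y_{il}=\operatorname{sign}v_{il},$$
where $\circ$ is the coordinatewise product. For fixed $l$ the vectors $\chi_i\circ\theta_l$ are orthogonal and have length $\sqrt J$. The Cauchy–Schwarz inequality therefore gives
$$\frac1{qJ}\sum_{i,l}|v_{il}(w)-v_{il}(w')|\le L\|w-w'\|,\qquad L=Cp^{H+1/2}q^{-1/2}\ge1. \tag{9}$$
For fixed $i$, the variables $v_{il}(X)$ are independent, and each is the cosine of a uniform angle.

*Step 2: a code.* Let $\mathcal C$ be a maximal group of subsets of $\{1,\dots,q\}$, under symmetric difference, whose nonempty members have at least $q/4$ elements. By maximality, every subset is at Hamming distance less than $q/4$ from $\mathcal C$. Hoeffding's inequality then gives $|\mathcal C|\ge e^{q/8}$. This is the Gilbert–Varshamov argument.

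For $z\in\{\pm1\}^q$ write $z_S=\prod_{l\in S}z_l$. The values $(z_S)_{S\in\mathcal C}$ divide the cube into $|\mathcal C|$ cosets $a$. Denote the value of $z_S$ on $a$ by $a_S$. Then
$$1_{z\in a}=\frac1{|\mathcal C|}\sum_{S\in\mathcal C}a_Sz_S,\qquad \sum_aa_S=0\quad(\varnothing\ne S\in\mathcal C). \tag{10}$$
For a small absolute $\delta>0$, a Hamming ball of radius $\delta q$ has at most $e^{q/16}$ points. So a uniform $z$ is within $\delta q$ of a given coset with probability at most $e^{-1/16}$. Its mean distance from that coset is thus at least $2\gamma q$, for an absolute $\gamma\in(0,1)$.

*Step 3: the program.* Let $K=\{(x_{ia}):x_{ia}\ge0,\ \sum_ax_{ia}=1\text{ for each }i\le J\}$ and
$$\sigma_{ia}=\frac1q\min_{z\in a}\sum_l(-z_lv_{il})^+,\qquad f=\frac1{LJ}\sum_{i,a}\sigma_{ia}x_{ia}.$$
We have $0\le\sigma_{ia}\le1$, and $\sigma_{ia}=0$ if $y_i=(y_{il})_l\in a$. By (9), the program belongs to $\mathcal P_d$, with $\mu$ the Lebesgue measure.

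By symmetry, $s=E\sigma_{ia}(X)$ does not depend on $i$ or $a$. Moreover,
$$q\sigma_{ia}\ge\gamma\big(\operatorname{dist}(y_i,a)-\#\{l:|v_{il}|<\gamma\}\big),\qquad P(|v_{il}|<\gamma)\le\gamma.$$
Hence $\alpha=s/L$ with $s\ge\gamma^2$.

*Step 4: a solution of the relaxed problem.* Adjoin the constants to $\Phi$. This can only reduce the gap, and the new dimension is $n'\le n+1$. By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $\varphi_j$ of $\Phi$ and functions $g_j$ such that $E|\varphi_j|=1$, $|g_j|\le1$ and $Eg_j\varphi_{j'}=\delta_{jj'}$.

Put $\eta=\gamma^2/4$ and $\Omega_0=\{\sum|\varphi_j|\le n'/\eta\}$. Then $P(\Omega_0)\ge1-\eta$ and $\|1_{\Omega_0}\varphi_j\|^2\le n'/\eta$. For nonempty $S\in\mathcal C$ put
$$y_{iS}=\prod_{l\in S}y_{il}(X),\qquad b_{iSj}=E[1_{\Omega_0}\,y_{iS}\,\varphi_j].$$

Choose the $\theta_l$ independently and uniformly. If $\theta'\ne\pm\theta$ are sign vectors, then $(\theta,U^{(l)})$ and $(\theta',U^{(l)})$ are independent modulo 1. So, as the $\theta_l$ vary, $y_{iS}$ is uniformly distributed over an orthonormal family of $2^{(J-1)|S|}\ge2^{(J-1)q/4}$ functions. By Bessel's inequality, the mean of $\sum_{i,S,j}|b_{iSj}|$ is at most
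$$J\,2^q\,n'\,(n'/\eta)^{1/2}\,2^{-(J-1)q/8}.$$
For large $C_1$ this is at most $\eta$. Fix the $\theta_l$ so that $\sum|b_{iSj}|\le\eta$, and define
$$x_{ia}=\frac1{|\mathcal C|}\Big[1+\frac12\sum_{\varnothing\ne S\in\mathcal C}a_S\Big(1_{\Omega_0}y_{iS}-\sum_jb_{iSj}g_j\Big)\Big].$$

Each inner bracket is orthogonal to $\Phi$, so (4) holds. By (10), $\sum_ax_{ia}=1$. Also by (10), up to an error of at most $\eta/(2|\mathcal C|)$,
$$x_{ia}=\frac1{2|\mathcal C|}+\frac12\,1_{y_i\in a}\ \text{ on }\Omega_0,\qquad x_{ia}=\frac1{|\mathcal C|}\ \text{ outside }\Omega_0 .$$
Thus $x\in K$, and $E\sum_a\sigma_{ia}x_{ia}\le s/2+\eta$ for each $i$. We conclude that
$$\alpha-\alpha_\Phi\ge\frac{s/2-\eta}{L}\ge\frac{\gamma^2}{4L}\ge c\,\frac{\sqrt{\log d}}{(\log n)^{H+1/2}}.\qquad\square$$

**Proposition 5.** *Part (c) of the Theorem holds.*

Proof. Take $K=[-1,1]^d$ and $f(x,w)=d^{-1}\sum_jx_jw^1(j/d)$, with all coordinates chosen at date 0. Then (2) holds and $\alpha=0$.

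Let $V_j=X^1_{j/d}$, and let $M_j$ be its conditional median given the partition. The vector with coordinates $x_j=-\operatorname{sign}(V_j-M_j)$ has mean zero on each cell. It therefore satisfies (4), and its cost is $-\varepsilon$, where $\varepsilon=d^{-1}\sum_jE|V_j-M_j|$.

With probability at least $1/2$, the vector $V$ lies in one of $n$ balls of radius $2\varepsilon d$ in the $\ell^1$ norm. Each ball has volume at most $(4e\varepsilon)^d$. The conditional variance of $V_j$ given $V_1,\dots,V_{j-1}$ is at least $d^{-2H}/(2H)$, so the density of $V$ is at most $(Cd^H)^d$. Hence
$$1/2\le n(C\varepsilon d^H)^d.$$
As $d\ge\log2n$, it follows that $\varepsilon\ge cd^{-H}$. $\square$

**6.** We finish with three extensions of the upper bound. The first concerns the linear problem with box constraints, in which the equations are also replaced by moments, as in [1].

**Proposition 6.** *Let $K=[0,1]^d$, and let $f(x,w)=(\sigma(w),x)$ satisfy (2). Add to (P) the constraint $Ax=b(X)$ a.s., where $A$ is a constant matrix of operator norm at most $d$, $|b(0)|\le d$ and $|b(w)-b(w')|\le\|w-w'\|_\mu$. Suppose that the value $\alpha$ of this problem satisfies*
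$$\alpha\le Ef(x,X)+M\|Ax-b(X)\| \tag{11}$$
*for all $K$-valued $x$ obeying (3). This is so if the added constraint has a Lagrange multiplier of $L^2$ norm at most $M$. Replace (3) by (4) with $\Phi=\Phi_n$, and replace the added constraint by $E[(Ax-b(X))\varphi]=0$, $\varphi\in\Phi_n$. For $n\ge n_0$ and $d\le n^c$, the value then decreases by at most $1+M$ times the bound in (a).*

Proof. Let $x$ be feasible for the relaxed problem. Define $u$ and $z=T(x-u)$ as in Proposition 2, but in the original coordinates. Then $z$ lies in the cube and satisfies (3), and $\|z-Tx\|\le\sqrt d\,(dr)^{-2}$. With $b=b(X)$,
$$Az-b=A(z-Tx)+T(Ax-b)+(Tb-b).$$
By (ii), the first two terms have norm at most $Cr^{-2}$. By (iii), the third has norm at most $C\varepsilon_r$. Since $|\sigma(X)|\le\sqrt d\,G$, inequality (7) gives $Ef(z,X)\le Ef(x,X)+C\varepsilon_r$. Now apply (11) to $z$. $\square$

**Proposition 7.** *Let $X$ instead solve $dX=b(X)\,dt+\sigma(X)\,dW$ with a constant initial value, where $b$ and $\sigma$ have bounded continuous first derivatives. Then part (a) of the Theorem holds with an additional factor $\sqrt{\log\log n}$ and with $C$ depending on the equation.*

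Proof. It suffices to prove (iii) with the bound $C(\beta\log r/r)^{1/2}$ for $r\ge2$.

The Malliavin derivative $D_sX_t$ vanishes for $s>t$. For $s\le t$ it solves the linearized equation started from $\sigma(X_s)$ at time $s$ [18, Section 2.2]. Gronwall's lemma gives $\|D_sX_t\|\le C$, and $\|D_sX_t-D_{s+u}X_t\|^2\le Cu$ for $0\le s\le s+u\le t$. Hence
$$\int_R\|D_sX_t-D_{s+u}X_t\|^2\,ds\le Cu,\qquad u>0.$$
The measure $\lambda(d\theta)=E|\widehat{DX_t}(\theta)|^2d\theta$ thus has mass at most $C$ and satisfies $\int(1-\cos u\theta)\,d\lambda\le Cu$. Averaging over $0\le u\le2/R$ yields $\lambda(|\theta|>R)\le C/R$.

Apply Plancherel's formula in each chaos, and use $|1-\prod a_i|\le\sum|1-a_i|$ for $|a_i|\le1$. This gives
$$\|X_t-\tilde X_t\|^2=2E(X_t,X_t-TX_t)\le2\int|1-\rho\kappa(\theta)|\,\lambda(d\theta).$$
Finally,
$$|1-\kappa(\theta)|\le\beta\,|\log(1-i\theta/r)|\le C\beta\min\{|\theta|/r,\ (|\theta|/r)^{1/2}\}.$$
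Summation over dyadic ranges of $|\theta|$ bounds the integral by $C\beta\log r/r$. $\square$

For optimal stopping, the dependence on the number of dates disappears altogether. Let $X$ again be the process of Section 1.

**Proposition 8.** *Let $Z_t=g(t,X)$, where $g$ is continuous, $g(t,w)$ depends only on the restriction of $w$ to $[0,t]$, $|g(t,0)|\le1$ and $|g(t,w)-g(t,w')|\le\sup|w-w'|$. Let $v$ be the supremum of $EZ_\vartheta$ over stopping times $\vartheta\le1$, and put*
$$v_n=\inf\Big\{E\sup_{t\le1}(Z_t-E_t\varphi):\ \varphi\in\Phi_n,\ E\varphi=0\Big\}.$$
*Then, for $n\ge n_0$,*
$$0\le v_n-v\le C\,\frac{\log\log n}{(\log n)^{H+1/2}}.$$

Proof. Optional stopping gives $v\le v_n$. The martingale part $M$ of the Snell envelope satisfies $M_0=0$, $Z_t\le v+M_t$ and $\|M_1\|\le C\|\sup_t|Z_t|\,\|\le C$ [19].

Take $r$ from (1) and $\beta=4\log r/r$. The adjoint of $T$ is given by $(T^*h)(\tilde W)=E[h(W)\,|\,\tilde W]$. Property (i) implies $E_tT^*=E_tT^*E_t$. Define $\delta$ by $\delta(\tilde W)=E[\sup_t|X_t-\tilde X_t|\ |\,\tilde W]$. Then
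$$E_tT^*M_1=E_tT^*M_t\ge E_tT^*Z_t-v\ge Z_t-v-E_t\delta .$$
Put $\varphi=\Pi T^*M_1$. Its mean is zero, and (ii) gives $\|T^*M_1-\varphi\|\le Cr^{-2}$. By Doob's inequality,
$$v_n\le v+2\|\delta\|+Cr^{-2}.$$

On a uniform grid of $\lceil r^{2/H}\rceil$ points, (iii) and the Gaussian maximal inequality bound the $L^2$ norm of $\max|X_t-\tilde X_t|$ by $C\sqrt{\beta\log r}\;r^{-H}$. The Hölder norms of order $H/2$ of $X$ and $\tilde X$ are square integrable, so passing to all $t$ adds at most $C/r$. Hence $\|\delta\|\le Cr^{-H-1/2}\log r$. $\square$

Remark 5. The quantity $v_n$ is the dual bound of Rogers [20] and of Haugh and Kogan [21], restricted to at most $n$ martingales. Convergence of such bounds for Wiener chaos truncations was proved by Lelong [22]. We do not claim that the rates in Propositions 7 and 8 are optimal.

## REFERENCES

1. Tobias, T., Approximation method for the solution of programming problems with operator constraints, Eesti NSV Tead. Akad. Toimetised, Füüs. Mat., 29, No. 1 (1980).
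2. Levin, V. L., in: Mathematical Economics and Functional Analysis, Nauka, Moscow, 1974, p. 94–108 (in Russian).
3. Cameron, R. H., Martin, W. T., Ann. of Math., 48, 385–392 (1947).
4. Kuhn, D., Wiesemann, W., Georghiou, A., Math. Program., 130, 177–209 (2011).
5. Brown, D. B., Smith, J. E., Sun, P., Oper. Res., 58, 785–801 (2010).
6. Desai, V. V., Farias, V. F., Moallemi, C. C., Management Sci., 58, 2292–2308 (2012).
7. Luschgy, H., Pagès, G., Ann. Probab., 32, 1574–1599 (2004).
8. Adcock, B., Griebel, M., Maier, G., The sample complexity of learning Lipschitz operators with respect to Gaussian measures, arXiv:2410.23440.
9. Janson, S., Gaussian Hilbert Spaces, Cambridge University Press, 1997, Ch. 4.
10. Pflug, G. Ch., Pichler, A., SIAM J. Optim., 22, 1–23 (2012).
11. Acciaio, B., Backhoff-Veraguas, J., Zalashko, A., Stochastic Process. Appl., 130, 2918–2953 (2020).
12. Klivans, A., O'Donnell, R., Servedio, R., J. Comput. System Sci., 68, 808–840 (2004).
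13. John, F., in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, p. 187–204.
14. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A., SIAM J. Optim., 19, 1574–1609 (2009).
15. Zhang, J., Jaillet, P., Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, arXiv:2506.15392.
16. Cetin, S., Chen, Y., Goldberg, D. A., Online stochastic packing and combinatorial allocation with general correlations, arXiv:2508.13458.
17. Vu Kim Tuan, Gorenflo, R., Inverse Problems, 10, 949–955 (1994).
18. Nualart, D., The Malliavin Calculus and Related Topics, 2nd ed., Springer, Berlin, 2006.
19. El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S., Quenez, M. C., Ann. Probab., 25, 702–737 (1997).
20. Rogers, L. C. G., Math. Finance, 12, 271–286 (2002).
21. Haugh, M. B., Kogan, L., Oper. Res., 52, 258–270 (2004).
22. Lelong, J., SIAM J. Financial Math., 9, 493–519 (2018).
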